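# Minimax Policy for Heavy-tailed Bandits with Persistent Volatility

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the heavy-tailed Multi-Armed Bandit (MAB) problem with $K$ arms and horizon $T$ when successive rewards of an arm need not be independent. Each arm has a constant conditional mean, and the moment of order $1+\epsilon$ is bounded only for the marginal law of each reward. For $\epsilon<1$, the minimax regret grows from $K^{\epsilon/(1+\epsilon)}T^{1/(1+\epsilon)}$ to $(KT)^{1/(1+\epsilon)}$. For $\epsilon=1$, it is $\sqrt{KT\ln K}$ in general and $\sqrt{KT}$ for stationary rewards. For every $\epsilon>0$, the optimal regret at a fixed gap grows as $T^{1/(1+\epsilon)}$. One index policy attains all these rates, up to factors that depend only on $\epsilon$.

## I. Introduction

An agent that learns from its own actions must decide when it has seen enough of an option to abandon it. The stochastic MAB problem [1] is the simplest model of this decision. Lai and Robbins [2] showed that the optimal regret on a fixed instance is logarithmic in $T$. For bounded rewards, the MOSS policy of Audibert and Bubeck [3] combines logarithmic regret with the optimal worst-case regret $\sqrt{KT}$.

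Bubeck et al. [4] replaced boundedness by a moment of order $1+\epsilon\le2$ and proved a worst-case lower bound of order $K^{\epsilon/(1+\epsilon)}T^{1/(1+\epsilon)}$. Wei and Srivastava [5] matched it with Robust MOSS, which saturates large rewards and retains logarithmic regret. Later work obtained the exact instance-dependent constant [6], treated adversarial reward distributions [7], and characterized adaptation to unknown moments [8], [9].

The moment assumption in [5] concerns the law of a single reward. Its main tool, a maximal Bennett inequality, concerns the law of a reward given the past. Independence makes the two laws equal. In financial markets, a motivating application of [5], they differ: returns are hard to predict, but their magnitudes are persistent [10]. We therefore ask what the marginal moment assumption guarantees by itself.

In this paper, we keep the conditional mean of each arm constant and allow any other dependence among its rewards. We obtain the following minimax regrets, capped at $T$. The first row is the familiar one.

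| Rewards of an arm | $\epsilon<1$ | $\epsilon=1$ | $\epsilon>1$ |
|---|---|---|---|
| i.i.d. | $K^{\frac{\epsilon}{1+\epsilon}}T^{\frac1{1+\epsilon}}$ | $\sqrt{KT}$ | $\sqrt{KT}$ |
| stationary | $(KT)^{\frac1{1+\epsilon}}$ | $\sqrt{KT}$ | $\sqrt{KT}$ |
| general | $(KT)^{\frac1{1+\epsilon}}$ | $\sqrt{KT\ln K}$ | $\sqrt{KT}$ |

We also determine the minimax regret for every length of memory and every size of gap. Memory up to $T/K$ leaves the i.i.d. minimax rate unchanged. Yet memory $O(\ln T)$ already forces regret $\Omega(T/(\ln T)^\epsilon)$ on every policy with logarithmic i.i.d. regret, including Robust MOSS. The two guarantees of [5] thus become incompatible.

Earlier work on heavy-tailed martingale noise, such as [11], bounds the moments conditionally on the past. Work on Markovian rewards [12], [13] and on misspecified dependence [14] allows the conditional mean to move. The closest regret trade-offs are those for an unknown range or moment bound [15], [8]. Theorem 3 follows their change-of-measure pattern, although our moment bound is known and valid. Lesigne and Volný [16] showed that marginal moments give martingales only polynomial deviation bounds. To our knowledge, the consequences for regret have not been determined before.

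Section II states the problem, and Section III proves the lower bounds. Sections IV and V present and analyze the policy. Section VI concludes.

## II. Background & Problem Description

### A. Stochastic MAB Problem

There are $K\ge2$ arms and a horizon $T\ge K$. Arm $k$ has a reward sequence $X^k_1,X^k_2,\dots$, and its $n$-th selection returns $X^k_n$. The $K$ sequences are mutually independent. Policies may be randomized.

Let $\mu_k$ be the mean reward of arm $k$, and let $\mu^*=\max_k\mu_k$ and $\Delta_k=\mu^*-\mu_k$. If $N_k$ is the total number of selections of arm $k$, the expected cumulative regret is
$$R_T=\sum_{k=1}^K\Delta_k\,\mathbb E[N_k].$$

### B. Problem Description: Marginal Moment Bounds

**Assumption 1.** There are $\epsilon>0$ and $u>0$ such that, for all $k$ and $n$,
$$\mathbb E[X^k_n\mid X^k_1,\dots,X^k_{n-1}]=\mu_k,\qquad \mathbb E|X_n^k|^{1+\epsilon}\le u^{1+\epsilon}.$$

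**Assumption 2.** The agent is given $T$, $K$, $u$ and $\epsilon$.

*Remark 1.* Let $\mathcal G^k_n$ be generated by $X^k_1,\dots,X^k_n$, the full sequences of the other arms, and the randomization of the policy. Then $\{N_k>n\}\in\mathcal G^k_n$. Optional stopping gives
$$\mathbb E\sum_{n=1}^{N_k}(X^k_n-\mu_k)=0.\tag{1}$$
Hence $R_T$ is still the difference between $T\mu^*$ and the expected total reward.

We use three classes of instances.

- $\mathcal A$ contains all instances satisfying Assumption 1.
- $\mathcal S\subset\mathcal A$ contains those whose sequences are strictly stationary.
- $\mathcal S_\tau\subset\mathcal S$ contains those with *memory* $\tau$, meaning that $(X^k_i)_{i\le n}$ and $(X^k_i)_{i\ge n+\tau}$ are independent for all $k,n$. Thus $\mathcal S_1$ is the i.i.d. class.

For a class $\mathcal C$, let $\mathcal C(\Delta)$ contain its instances whose nonzero gaps all lie in $[\Delta,2\Delta]$.

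By scaling we take $u=1$, so that $\Delta_k\le2$. We write $\ln_+x=\max\{\ln x,1\}$, $x_+=\max\{x,0\}$ and
$$p=1+\epsilon,\qquad n_0=T/K,\qquad a=n_0^{1/p},\qquad \rho=Ka=Ta^{-\epsilon}=K^{\epsilon/p}T^{1/p}.$$
The positive constants $c$ and $C$ depend only on $\epsilon$ and may change from line to line.

### C. The Benchmark for Independent Rewards

**Theorem 1** ([4, Th. 2], [5, Th. 7 and 8]). *Let $\epsilon\le1$. Every policy has $\sup_{\mathcal S_1}R_T\ge c\rho$. Robust MOSS has $\sup_{\mathcal S_1}R_T\le C\rho$, and its regret on each fixed instance of $\mathcal S_1$ is $O(\ln T)$.*

### D. The Rates for Dependent Rewards

We will show that the minimax regret over $\mathcal C$ has order $\min\{T,\Phi\}$, where
$$\Phi=\begin{cases}
\rho\,\max\{1,K\tau/T\}^{\frac{1-\epsilon}{1+\epsilon}}, & \epsilon<1,\ \mathcal C=\mathcal S_\tau,\ \tau\le T,\\
(KT)^{1/p}, & \epsilon<1,\ \mathcal C\in\{\mathcal S,\mathcal A\},\\
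\sqrt{KT\ln K}, & \epsilon=1,\ \mathcal C=\mathcal A,\\
\sqrt{KT}, & \text{all other cases with }\epsilon\ge1.
\end{cases}$$
For $\mathcal C\in\{\mathcal S,\mathcal A\}$ and $\Delta\le1/4$, we will show that the minimax regret over $\mathcal C(\Delta)$ has order $\min\{T\Delta,\ \rho+Kh(\Delta)\}$. Here $h$ is the nonincreasing function
$$h(x)=\begin{cases}
T^{1-\epsilon}x^{-\epsilon}, & \epsilon<1,\\
1/x, & \epsilon=1,\ \mathcal C=\mathcal S,\\
(\ln K)/x, & \epsilon=1,\ \mathcal C=\mathcal A,\\
\ln_+(x\sqrt{T/K})/x, & \epsilon>1.
\end{cases}$$

## III. Lower Bounds for Heavy-tailed Minimax Regret

Throughout this section, $0<\Delta\le1/4$.

### A. Disguised Arms

An arm can spend its whole moment budget during rare volatile periods. Within such a period, it can imitate an arm with a different mean. For an integer $m\ge1$, define
$$q_m=\min\{1,(4\Delta)^{-p}m^{-\epsilon}\}.$$

**Lemma 2** (Disguised arm). *Let $\mu\in\{-\Delta,\Delta\}$ and $0<q\le q_m$. There is a stationary sequence with mean $\mu$ and memory $2m$ that satisfies Assumption 1 and*
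$$q/8\le\mathbb P(X_1=\dots=X_m=-\mu)\le q.$$

*Proof.* Let $(B_i)_{i\in\mathbb Z}$ be i.i.d. Bernoulli variables with parameter $q/(2m)$. Independently, let $\zeta_n$ be i.i.d., equal to $2m-1$ with probability $1/(2m)$ and to $-1$ otherwise. Set
$$\sigma_n=\max_{n-2m<i\le n}B_i,\qquad X_n=\mu+2\mu\,\sigma_n\zeta_n.$$
This sequence is stationary with memory $2m$. Its conditional mean is $\mu$ because $\mathbb E\zeta_n=0$.

We have $|X_n|\le4m\Delta$ always, and $|X_n|=\Delta$ outside an event of probability at most $q/(2m)$. Therefore
$$\mathbb E|X_n|^p\le\Delta^p+\tfrac q2(4\Delta)^pm^\epsilon\le1.$$

The event in the statement occurs if $B_i=1$ for some $-m<i\le0$ and $\zeta_1=\dots=\zeta_m=-1$. This has probability at least $(1-e^{-q/2})/2\ge q/8$. The event also requires $\sigma_1=1$, which has probability at most $q$. ∎

### B. The Price of Logarithmic Regret

**Theorem 3.** *Let $r$ be the regret of a policy on the noiseless instance in which arm 1 pays $0$ and all other arms pay $-\Delta$. Let $m\ge1$ be an integer with $4r/(K\Delta)\le m\le T/2$. Then, on some instance of $\mathcal S_{2m}(\Delta)$, the policy has*
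$$R_T\ge T\Delta q_m/32.$$

*Proof.* On the noiseless instance, some arm $i\ne1$ has $\mathbb E N_i\le r/((K-1)\Delta)\le m/2$. Thus $N_i\le m$ with probability at least $1/2$, and this event depends only on the randomization of the policy.

Replace arm $i$ by the arm of Lemma 2 with $\mu=\Delta$ and $q=q_m$, and use the same randomization. Independently of that randomization, its first $m$ rewards equal $-\Delta$ with probability at least $q_m/8$. When both events occur, the two runs coincide. Arms with gap at least $\Delta$ are then selected at least $T/2$ times. ∎

**Corollary 4.** *Let $K=2$. If a policy has regret $O(\ln T)$ on each i.i.d. instance, then for all large $T$ it has regret $\Omega(T/(\ln T)^\epsilon)$ on some stationary instance with gap $1/4$ and memory $O(\ln T)$. For $\epsilon\le1$, this applies to Robust MOSS.*

*Proof.* Take $\Delta=1/4$ and $m=\max\{1,\lceil8r\rceil\}$ in Theorem 3, so that $q_m=m^{-\epsilon}$. ∎

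*Remark 2.* The instance can be made independent of $T$. Let arm 2 follow the law with $m=2^j$ with probability $1/(j(j+1))$, for $j\ge1$. This mixture is stationary and satisfies Assumption 1, and the regret is linear in the mixture. On this one instance, every policy in Corollary 4 has regret $\Omega\big(T(\ln T)^{-\epsilon}(\ln\ln T)^{-2}\big)$.

### C. Many Disguised Arms

We now let the suboptimal arms imitate the optimal one.

**Lemma 5.** *Let $P$ be the law of a sequence that satisfies Assumption 1 with mean $-\Delta$. Put $s(n)=P(X_1=\dots=X_n=\Delta)$ and $s(0)=1$. In instance $\nu_i$, let arm $i$ always pay $\Delta$ and let the other arms have law $P$. For any policy, $R=\max_iR_T(\nu_i)$ satisfies the following.*

*(i) If $1\le t\le T$ is an integer and $K\sum_{0\le n\le t/2}s(n)\ge2t$, then $R\ge t\Delta/2$.*

*(ii) If $s=s(T)<1$, then $R\ge T\Delta(K-1)s(1-s)^{K-2}$.*

*Proof.* (i) In this part, $N_i$ counts selections during the first $t$ rounds. Let $\nu_0$ be the instance in which every arm has law $P$. The event $\{N_i>n\}$ depends on arm $i$ only through its first $n$ rewards. Hence $\mathbb P_0(N_i>n)\ge s(n)\mathbb P_i(N_i>n)$, and
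$$t=\sum_i\sum_{n\ge0}\mathbb P_0(N_i>n)\ge\sum_i\mathbb P_i(N_i>t/2)\sum_{0\le n\le t/2}s(n).$$
Some $i$ therefore has $\mathbb P_i(N_i>t/2)\le1/2$. All nonzero gaps equal $2\Delta$, which gives the claim.

(ii) Condition $\nu_i$ on the event that arm $j$ is the only other arm whose first $T$ rewards all equal $\Delta$. This event has probability $s(1-s)^{K-2}$. The resulting law $\mathbb P_{ij}$ of the run equals $\mathbb P_{ji}$. Thus
$$\sum_iR_T(\nu_i)\ge2\Delta s(1-s)^{K-2}\sum_{i<j}\mathbb E_{ij}[(T-N_i)+(T-N_j)].$$
Each expectation is at least $T$. Dividing by $K$ finishes the proof. ∎

**Theorem 6.** *For $\mathcal C\in\{\mathcal S,\mathcal A\}$, every policy satisfies*
$$\sup_{\mathcal C(\Delta)}R_T\ge c\min\{T\Delta,\ \rho+Kh(\Delta)\}.$$

*Proof.* Let $R$ be the supremum. It suffices to prove $R\ge c\min\{T\Delta,\rho\}$ and $R\ge c\min\{T\Delta,Kh(\Delta)\}$. Step 1 proves the first bound, and Steps 2–4 prove the second.

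**Step 1:** Let $m=\lfloor\min\{a/\Delta,T/2\}\rfloor\ge1$, and let $r$ be as in Theorem 3. If $r>K\Delta m/4$, then $R\ge r\ge\min\{\rho,T\Delta\}/8$. Otherwise, Theorem 3 gives
$$R\ge c\min\{T\Delta,\ T(m\Delta)^{-\epsilon}\}\ge c\min\{T\Delta,\rho\}.$$

**Step 2:** Apply Lemma 5(ii) to the arm of Lemma 2 with $\mu=-\Delta$, $m=T$ and $q=\min\{1/K,q_T\}$. Since $q/8\le s\le1/K$, we have $(1-s)^{K-2}\ge1/e$ and
$$R\ge cT\Delta Kq\ge c\min\{T\Delta,\ KT^{1-\epsilon}\Delta^{-\epsilon}\}.$$
This settles $\epsilon<1$, and also $\epsilon=1$ with $\mathcal C=\mathcal S$.

**Step 3:** Let $\epsilon=1$ and $\mathcal C=\mathcal A$. By Step 2, we may assume $K\ge e^4$. Set $v=1/(9\Delta^2)>1$, and let $H$ be a positive integer random variable with $\mathbb P(H>n)=v/(v+n)$. Define
$$X_n=\begin{cases}\Delta,&n<H,\\ \Delta-2\Delta(v+n),&n=H,\\ -\Delta,&n>H.\end{cases}$$
Since $\mathbb P(H=n\mid H\ge n)=1/(v+n)$, the conditional mean is always $-\Delta$. Moreover,
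$$\mathbb EX_n^2\le\Delta^2+\frac{4\Delta^2v(v+n)}{v+n-1}\le9v\Delta^2=1.$$

Here $s(n)=v/(v+n)$, so $\sum_{0\le n\le t/2}s(n)\ge v\ln(1+z)$ with $z=t/(2v)$. The condition of Lemma 5(i) therefore holds if $K\ln(1+z)\ge4z$. This is true at $z=0$ and at $z=(K\ln K)/4\ge K$, and by concavity it is true in between. Taking $t=\min\{T,\lfloor(vK\ln K)/2\rfloor\}$ gives
$$R\ge c\min\{T\Delta,\ (K\ln K)/\Delta\}.$$

**Step 4:** The remaining case follows from a standard i.i.d. argument, valid for every $\epsilon$. Use rewards in $\{-1,1\}$, with mean $0$ at arm 1 and mean $-\Delta$ elsewhere. Some arm $i\ne1$ has $\mathbb EN_i\le2R/(K\Delta)$. Changing its mean to $\Delta$ costs KL divergence at most $3\Delta^2$ per sample.

The Bretagnolle–Huber inequality [17, Th. 14.2] states that $\mathbb P(E)+\mathbb P'(E^c)\ge\frac12e^{-\mathrm{KL}(\mathbb P,\mathbb P')}$. With $E=\{N_1\le T/2\}$ and the divergence decomposition [17, Lem. 15.1], it gives
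$$8R\ge T\Delta\,e^{-6\Delta R/K}.$$
Thus $z=6\Delta R/K$ satisfies $ze^z\ge\frac34n_0\Delta^2$. If $z\le1$, then $R\ge cT\Delta$. If $z>1$, then $e^{2z}\ge2ze^z\ge n_0\Delta^2$, so $z\ge\ln_+(\Delta\sqrt{n_0})$. This is the required bound for $\epsilon>1$. ∎

**Theorem 7.** *Let $\mathcal C$ be $\mathcal A$, $\mathcal S$, or $\mathcal S_\tau$ with $\tau\le T$. Every policy satisfies $\sup_{\mathcal C}R_T\ge c\min\{T,\Phi\}$.*

*Proof.* The rate $\sqrt{KT}$ follows from Step 4 above with $4\Delta=\sqrt{K/T}$. The rate $\sqrt{KT\ln K}$ follows from Theorem 6 with $4\Delta=\min\{1,\sqrt{(K\ln K)/T}\}$.

Let $\epsilon<1$. The value of $\Phi$ for $\mathcal S_T$ is $(KT)^{1/p}$, so it suffices to treat $\mathcal S_\tau$. If $\tau\le48n_0$, use Theorem 1. Otherwise, set
$$m=\lfloor\tau/2\rfloor>16n_0,\qquad q=\frac{16n_0}m,\qquad 4\Delta=\min\Big\{1,\Big(\frac{m^{1-\epsilon}}{16n_0}\Big)^{1/p}\Big\}.$$
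Then $q\le q_m$. The arm of Lemma 2 with $\mu=-\Delta$ has memory $\tau$ and satisfies
$$K\sum_{0\le n\le T/2}s(n)\ge Kmq/8=2T.$$
Lemma 5(i) gives regret at least $T\Delta/2\ge c\min\{T,\rho(\tau/n_0)^{(1-\epsilon)/p}\}$. ∎

## IV. A Minimax Policy

A disguised suboptimal arm accumulates regret for a long time and then reveals it in one large loss. Saturation would discard much of that information, so our index uses the ordinary empirical mean.

### A. Unsaturated MOSS

After one initial selection of every arm, the policy always selects an arm with the largest index. An arm with $n$ samples has index
$$g^k_n=\frac1n\Big(\sum_{i=1}^nX^k_i+b^k_n\Big),\qquad
b^k_n=\begin{cases}a,&\epsilon\le1,\\ a+\sqrt{\gamma\,Q^k_n\ln_+(n_0/n)},&\epsilon>1,\end{cases}$$
where
$$Q_n^k=\sum_{i=1}^n(1+|X^k_i|)^2,\qquad\gamma=144\,\frac{\epsilon+1}{\epsilon-1}.$$
We set $b^k_0=a$. The policy does not know the gaps, the memory, or whether the rewards are stationary.

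Bonuses proportional to $1/n$ were used in [18] to control the tail of the regret under sub-Gaussian noise. The second term for $\epsilon>1$ combines the logarithm of MOSS [3] with the empirical variance idea of [19].

### B. Deviations of the Empirical Mean

Fix an arm and omit its label. Write $\xi_i=X_i-\mu$, $M_n=\sum_{i\le n}\xi_i$ and $V_n=\sum_{i\le n}\xi_i^2$. Then $\|\xi_i\|_p\le2$ and $V_n\le Q_n$. For $p\ge2$, Minkowski's inequality gives $\|Q_n\|_{p/2}\le4n$. The inequalities of Doob and Burkholder [20, Th. 2.2 and 2.10] give
$$\mathbb E\max_{i\le n}|M_i|^p\le C\,\mathbb EV_n^{p/2}\le Cn^{\max\{1,p/2\}}.\tag{2}$$
We also use the elementary bound
$$\mathbb E(|Z|-y)_+\le y^{-\epsilon}\,\mathbb E|Z|^p,\qquad y>0.\tag{3}$$

In place of Bennett's inequality we use a bound of Fuk–Nagaev type [21]. It involves only the observed variation $V_n$ and marginal moments. The proof starts from the inequality $e^{s-s^2}\le1+s$ for $s\ge-1/2$, familiar from [22].

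**Lemma 8** (Maximal inequality with observed variation). *For all $w,\ell>0$ and $N\ge1$,*
$$\mathbb P\Big(\exists n\le N:\ M_n\ge2w+\frac{\ell V_n}w\Big)\le e^{-\ell}+\Big(\frac{2p}w\Big)^p\sum_{i=1}^N\mathbb E|\xi_i|^p.$$
*The same bound holds for $-M_n$.*

*Proof.* Let $f(z)=e^z$ for $z\le0$ and $f(z)=(1+z/p)^p$ for $z\ge0$. Put $d=1+z_+/p\ge1$. The function $\ln f$ is increasing and concave, its derivative at $z$ is $1/d$, and $f(z)\le d^p$. We claim that, for all real $t$,
$$f(z+t-t^2)\le f(z)(1+t/d)+|2t|^p.\tag{4}$$
If $t\ge-d/2$, concavity gives
$$f(z+t-t^2)\le f(z)e^{(t-t^2)/d}\le f(z)e^{t/d-(t/d)^2}\le f(z)(1+t/d).$$
If $t<-d/2$, the left side of (4) is at most $f(z)$, while $f(z)|t|/d\le d^{p-1}|t|\le|2t|^p$. This proves the claim.

Let $\lambda=\ell/w$ and $Z_n=\lambda M_n-\lambda^2V_n-\ell$. The event $E$ in the statement is that $Z_n\ge\ell$ for some $n\le N$. Apply (4) with $z=Z_{i-1}$ and $t=\lambda\xi_i$, and sum up to the first such $n$, or up to $N$ if there is none. The linear terms have bounded predictable coefficients, so their expectations vanish. Hence
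$$f(\ell)\,\mathbb P(E)\le e^{-\ell}+(2\lambda)^p\sum_{i\le N}\mathbb E|\xi_i|^p.$$
The result follows from $f(\ell)\ge\max\{1,(\ell/p)^p\}$. ∎

## V. Analysis of Unsaturated MOSS

### A. Properties of the Index

We first bound the largest underestimate of an arm,
$$D_k=\max_{1\le n\le T}(\mu_k-g^k_n)_+.$$
In this subsection, $m$ ranges over $\{1,2,4,\dots\}$.

**Lemma 9** (Underestimation). *Let $\alpha=a^{-\epsilon}$ and $\beta=\mathbf 1\{\epsilon>1\}/n_0$. For all $x>0$,*
$$\mathbb P(D_k>x)\le C\big(\alpha/x+\beta/x^2\big).$$

*Proof.* If $D_k>x$, then for some $m$ the event
$$E_m=\{\exists n\in[m,2m):\ -M_n>b_n+mx\}$$
occurs. Put $y_m=a+mx$. Splitting the sum at $m=a/x$ gives
$$\sum_m m\,y_m^{-p}\le\sum_{m\le a/x}m\,a^{-p}+\sum_{m>a/x}m^{-\epsilon}x^{-p}\le C\alpha/x.\tag{5}$$
For $\epsilon\le1$, (2) gives $\mathbb P(E_m)\le Cmy_m^{-p}$, and the lemma follows.

Let $\epsilon>1$, and set
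$$\theta=1-2/p,\qquad L_m=\ln_+\frac{n_0}{2m},\qquad\ell=4L_m/\theta.$$
Since $\gamma L_m=36\ell$, on $E_m$ there is $n<2m$ with $-M_n>y_m+6\sqrt{\ell V_n}$. Let $w_j=2^jy_m/3$, and take the smallest $j\ge0$ with $w_j\ge\sqrt{\ell V_n}$. Then
$$2w_j+\ell V_n/w_j\le3w_j\le\max\{y_m,6\sqrt{\ell V_n}\}<-M_n.$$

We apply Lemma 8 for each $j\le\lceil\ell\rceil$. A larger $j$ requires $\ell V_{2m}>4^\ell y_m^2/9$, which we bound by Markov's inequality. This yields
$$\mathbb P(E_m)\le C\big(\ell e^{-\ell}+my_m^{-p}+\ell4^{-\ell}my_m^{-2}\big).$$
By (2), we also have $\mathbb P(E_m)\le C(my_m^{-2})^{p/2}$. The term $\ell e^{-\ell}$ may therefore be replaced by
$$\min\{\ell e^{-\ell},(my_m^{-2})^{p/2}\}\le(\ell e^{-\ell})^\theta\,my_m^{-2}\le e^{-2L_m}my_m^{-2},$$
where we used $\ell\le e^{\ell/2}$. Since $\ell4^{-\ell}\le e^{-2L_m}$ and $y_m\ge mx$, we obtain
$$\mathbb P(E_m)\le C\Big(my_m^{-p}+\frac1{x^2}\min\Big\{\frac1m,\frac{4m}{n_0^2}\Big\}\Big).$$
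The minima sum to at most $C/n_0$. Together with (5), this proves the lemma. ∎

Next, we bound the overestimate of a suboptimal arm just before its last selection. Define
$$Y_k=M^k_{N_k-1}+(b^k_{N_k-1}-a)-N_k\Delta_k/4.$$

**Lemma 10** (Overestimation). *If $\Delta_k>0$, then $\mathbb EY_k\le C(a+h(\Delta_k))$. If $\epsilon<1$ and the instance is in $\mathcal S_\tau$, then $h$ may be replaced by*
$$h_\tau(x)=x^{-1/\epsilon}+\tau^{1-\epsilon}x^{-\epsilon}.$$

*Proof.* Write $N=N_k$ and $x=\Delta_k/4$. For $\epsilon\le1$, we have $Y_k=M_N-\xi_N-Nx$. By (1),
$$\mathbb EY_k\le\mathbb E[\,|\xi_N|-Nx\,].\tag{6}$$
Thus only the last reward of the arm needs to be controlled.

*Case $\epsilon<1$.* By (3), the right side of (6) is at most
$$\sum_{n\le T}\mathbb E(|\xi_n|-nx)_+\le C\sum_{n\le T}(nx)^{-\epsilon}\le CT^{1-\epsilon}x^{-\epsilon}.$$

*Case $\epsilon<1$ with memory $\tau$.* For any $y>0$,
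$$|\xi_N|-Nx\le y+\sum_{n\le\tau}\Big(|\xi_n|-\frac{nx}2\Big)_++\sum_{n>\tau}(|\xi_n|-y)_+\mathbf 1\{N>n-\tau\}-\frac{Nx}2.$$
The first sum has expectation at most $C\tau^{1-\epsilon}x^{-\epsilon}$. In the second, the event $\{N>n-\tau\}\in\mathcal G^k_{n-\tau}$ is independent of $\xi_n$. That sum therefore has expectation at most $2^py^{-\epsilon}\mathbb EN$. With $y=(2^{p+1}/x)^{1/\epsilon}$, the last term cancels it.

*Case $\epsilon=1$, stationary rewards.* The $\xi_n$ have a common law, so (6) is at most
$$\mathbb E\sum_{n\ge1}(|\xi_1|-nx)_+\le\frac{\mathbb E\xi_1^2}{2x}\le\frac2x.$$

*Case $\epsilon=1$, general rewards.* Now $a^2=n_0$. By (3), the right side of (6) is at most
$$a+\sum_{n\le T}\frac4{a+nx}\le a+\frac{4n_0}a+\frac4x\sum_{n_0<n\le T}\frac1n\le5a+\frac{4(1+\ln K)}x.$$

*Case $\epsilon>1$.* We have $Y_k\le\sum_m(G_m-mx)_+$, where
$$G_m=\max_{n\le2m}|M_n|+\sqrt{\gamma Q_{2m}\ln_+(n_0/m)}.$$
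By (2) and the bound on $Q_{2m}$, we have $\|G_m\|_p\le C\sqrt{m\ln_+(n_0/m)}$. Let $L=\ln_+(n_0x^2)$ and $m_0=L/x^2$.

For $m\le m_0$, we have $\ln_+(n_0/m)\le L(1+\ln(m_0/m))$. Hence
$$\sum_{m\le m_0}\mathbb EG_m\le C\sqrt{m_0L}=CL/x.$$
For $m>m_0$, we have $\ln_+(n_0/m)\le L$. Since $p/2<\epsilon$, (3) gives
$$\sum_{m>m_0}\mathbb E(G_m-mx)_+\le C\sum_{m>m_0}(mL)^{p/2}(mx)^{-\epsilon}\le CL/x.$$
Finally, $L/x\le Ch(\Delta_k)$. ∎

### B. Distribution-free Regret Bound

**Theorem 11.** *Let $\mathcal C$ be $\mathcal A$, $\mathcal S$, or $\mathcal S_\tau$ with $\tau\le T$. Unsaturated MOSS satisfies*
$$\sup_{\mathcal C}R_T\le C\min\{T,\Phi\}.$$

*Remark 3.* By Theorem 7, the same policy is order optimal for all these classes at once.

*Proof.* Fix $\delta>0$ and let $\mathcal B=\{k:\Delta_k\ge\delta\}$. Steps 1–3 show that
$$\sum_{k\in\mathcal B}\Delta_k\,\mathbb EN_k\le C\big(\rho+Kh(\delta)\big),\tag{7}$$
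and likewise with $h_\tau$ when Lemma 10 allows it. We may assume that $\mathcal B$ is nonempty.

**Step 1:** As in [3], we separate underestimation from overestimation. The bound of Lemma 9 is not integrable, so we use two reference arms. Let $*$ be an optimal arm, and let $j$ have the smallest gap in $\mathcal B$. After initialization, every selected arm has index at least $\mu^*-D$, where
$$D=\min\{D_*,\ \Delta_j+D_j\}.$$
Put $W=D\,\mathbf 1\{D>\Delta_j/2\}$. Then $D\le\Delta_k/2+W$ for every $k\in\mathcal B$.

At its last selection, arm $k\in\mathcal B$ has $n=N_k-1$ samples. If $n\ge1$, the inequality $g^k_n\ge\mu^*-D$ gives
$$n\Delta_k/2\le M^k_n+b^k_n+nW.$$
This also holds for $n=0$. Since $\Delta_k\le2$, it follows that
$$N_k\Delta_k/4\le1+a+N_kW+Y_k.\tag{8}$$

**Step 2:** We bound $\mathbb EW$. Since $D\le D_*$ and $D\le\Delta_j+\min\{D_*,D_j\}$,
$$W\le2\Delta_j\mathbf 1\{D_*>\Delta_j/2\}+\big(\min\{D_*,D_j\}-\Delta_j\big)_+.$$
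The variables $D_*$ and $D_j$ are functions of different reward sequences, so they are independent. Lemma 9 gives
$$\mathbb P\big(\min\{D_*,D_j\}>x\big)\le C\big(\min\{1,\alpha/x\}^2+\beta/x^2\big).$$
Integrating over $x>\Delta_j$ and applying Lemma 9 to the indicator, we get $\mathbb EW\le C(\alpha+\beta/\Delta_j)$. Hence
$$T\,\mathbb EW\le C\big(\rho+\mathbf 1\{\epsilon>1\}K/\delta\big).\tag{9}$$

**Step 3:** Sum (8) over $\mathcal B$, using $\sum_kN_k\le T$ and $K(1+a)\le2\rho$. Take expectations and apply (9) and Lemma 10. The functions $h$ and $h_\tau$ are nonincreasing, and $1/\delta\le h(\delta)$ when $\epsilon>1$. This proves (7).

**Step 4:** Arms outside $\mathcal B$ contribute at most $T\delta$. Choose $\delta=\Phi/T$, and note that $\rho\le\Phi$. For $\mathcal A$ and $\mathcal S$, substitution gives $Kh(\delta)=\Phi$ in every case. This also covers $\mathcal S_\tau\subset\mathcal S$ when $\epsilon\ge1$.

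For $\mathcal S_\tau$ with $\epsilon<1$, write $\Phi=\rho\Lambda$ with $\Lambda\ge1$. Then $\delta=\Lambda a^{-\epsilon}$ and $\tau^{1-\epsilon}\le a^{1-\epsilon^2}\Lambda^p$. Therefore $Kh_\tau(\delta)\le Ka+Ka\Lambda\le2\Phi$.

In all cases $R_T\le C\Phi$. The trivial bound $R_T\le2T$ completes the proof. ∎

### C. Distribution-dependent Regret Bound

**Theorem 12.** *Let $\mathcal C\in\{\mathcal S,\mathcal A\}$. On any instance of $\mathcal C$ with smallest nonzero gap $\Delta_{\min}$, Unsaturated MOSS satisfies*
$$R_T\le C\Big(K^{\frac\epsilon{1+\epsilon}}T^{\frac1{1+\epsilon}}+Kh(\Delta_{\min})\Big).$$
*For every $0<\Delta\le1/4$, it attains the minimax regret over $\mathcal C(\Delta)$ up to a factor depending only on $\epsilon$. That regret has order $\min\{T\Delta,\rho+Kh(\Delta)\}$.*

*Proof.* Take $\delta=\Delta_{\min}$ in (7). On $\mathcal C(\Delta)$, we also have $R_T\le2T\Delta$ and $h(\Delta_{\min})\le h(\Delta)$. Theorem 6 gives the matching lower bound. ∎

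*Remark 4.* For fixed $K$ and $\Delta$, the term $\rho$ dominates $Kh(\Delta)$ as $T\to\infty$. The worst-case rate of [5] thus reappears as the optimal rate at a fixed gap, and in this role it holds for every $\epsilon>0$. For example, with bounded third moments the worst-case regret has order $\sqrt{KT}$, while the regret at a fixed gap has order $K^{2/3}T^{1/3}$ for large $T$.

## VI. Conclusions and Future Direction

We determined the minimax regret of heavy-tailed bandits under a marginal moment bound, both in the worst case and at each gap. Dependence that leaves every conditional mean unchanged rules out logarithmic regret. It also raises the exponent of $K$ when $\epsilon<1$, and it adds a factor $\sqrt{\ln K}$ when $\epsilon=1$ unless the rewards are stationary.

Our upper bounds require that the arms are mutually independent and evolve only when selected. The exact rates remain open when volatility is shared across arms or evolves in calendar time.
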